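# Short Proofs of the Guarantees for Randomized Robust Subspace Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the guarantees of Rahmani and Atia for robust Principal Component Analysis (PCA) from a small random sketch. Their main theorem, on independent outliers and random embedding, is reduced to a coupon-collector estimate and a comparison of the volumes of two balls. No matrix concentration inequality or subspace embedding theorem is needed. As printed, that theorem is false for degenerate inliers and for some admissible parameters. We give counterexamples, determine the success probability to within $\delta$ for all the original sketch sizes, and prove a corrected statement with failure probability $2\delta$ instead of $5\delta$. The three companion theorems are also proved, two of them through a direct analysis of Outlier Pursuit with the optimal constant.

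**Index Terms:** Robust PCA, Subspace Recovery, Outlier Detection, Sketching, Column/Row Sampling, Random Embedding

## I. Introduction

PCA fits a low-dimensional subspace to the columns of a data matrix, and a single corrupted column can ruin the fit. Robust PCA seeks the subspace of the uncorrupted columns together with the positions of the corrupted ones. We work with the model of [1].

**Data Model 1.**
1. The data is $D=L+C\in\mathbb R^{N_1\times N_2}$.
2. The matrix $L$ has rank $r\ge1$ and column space $\mathcal U$.
3. The matrix $C$ has $K\ge 1$ non-zero columns, the *outliers*, and none of them lies in $\mathcal U$.
4. The matrix $L$ vanishes at the outlier positions. Its other $N_2'=N_2-K$ columns, the *inliers*, are non-zero.

Rahmani and Atia [1] recover $\mathcal U$ from a sketch whose size hardly depends on $N_1$ and $N_2$. Their analysis rests on several substantial theorems that control singular values. Their first algorithm, however, only tests linear dependence. This suggests an analysis that tracks only dimensions, which is what we give.

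### A. Notation and definitions

For a matrix $A$, the $i$-th column is $A_i$, the column space is $\operatorname{col}(A)$, and the spectral and nuclear norms are $\|A\|$ and $\|A\|_*$. We put $\|A\|_{1,2}=\sum_i\|A_i\|$ and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Vectors are *independent modulo* a subspace if no non-trivial linear combination of them lies in it. Logarithms are natural, and $0<\delta<1/3$.

Let $L=U\Sigma V^T$ be the compact singular value decomposition (SVD), and put $v_i=V^Te_i$. Then $\sum_iv_iv_i^T=I_r$, and the $v_i$ satisfy the same linear relations as the $L_i$.

**Definition 1.** The incoherence parameters $\mu_v,\mu_v',\eta_u\ge 1$ satisfy
$$\max_i\|v_i\|^2\le\frac{r\mu_v}{N_2},\qquad \max_i\|v_i\|^2\le\frac{r\mu_v'}{N_2'},\qquad \eta_u=\sqrt{N_1}\max_{i,j}|U(i,j)|.$$

**Definition 2.** A random $m_2\times N_1$ matrix $\Phi$ has the distributional Johnson–Lindenstrauss (JL) property if, for each fixed $x\neq0$ and $\epsilon\in(0,1)$,
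$$\mathbb P\Big(\big|\|\Phi x\|^2-\|x\|^2\big|\ge\epsilon\|x\|^2\Big)\le2e^{-m_2f(\epsilon)},\tag{1}$$
where $f(\epsilon)>0$. We use only $\epsilon=1/2$ and write $f=f(1/2)$.

### B. Summary of contributions

Theorems 1–4 below correspond to Theorems 1–4 of [1], and Theorem 1 is the main one. All comparisons refer to the arXiv version of [1].

1. Theorem 1 is proved from Lemmas 5–8, whose proofs take a few lines each. The only concentration result used is the scalar Bernstein inequality.
2. The literal statements of [1, Theorems 1 and 2] are false (Section VI). Both need a non-degeneracy assumption on the inliers, and both need the outlier bound $q$ to be computed from the actual sample size. The first also needs a correction to its bound on the number of sampled outliers. No sketch size has to be increased.
3. Theorems 3 and 4 are proved under weaker hypotheses than in [1], without invoking the recovery theorem for Outlier Pursuit [2].

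**Table I. Ingredients of the two analyses.**

| Step | In [1] | Here |
|---|---|---|
| Sampled inliers span $\mathcal U$ | Matrix Bernstein inequality and a count of inliers | Expected codimension |
| Random embedding | Embedding theorem for unions of subspaces | Volume comparison |
| Row sampling | Sampling theorem for incoherent matrices | Expected codimension again |
| Gaussian outliers | Bounds on extreme singular values | Proper subspaces are null sets |
| Convex program | Recovery theorem of [2] | Optimality conditions alone |

## II. Related Work

### A. Robust PCA

Outlier Pursuit splits a matrix $M$ by solving
$$\min_{X,Y}\ \|X\|_*+\lambda\|Y\|_{1,2}\quad\text{subject to}\quad X+Y=M.\tag{2}$$
Xu, Caramanis and Sanghavi [2] proved exact recovery when the number of outliers times the largest leverage score of the inliers is at most $9/121$. Their proof solves an oracle problem and then constructs a dual certificate. Lemma 10 omits both steps and allows any product below $1$. Its second half uses an observation of McCoy and Tropp [3]: the leverage scores of an optimal $X$ are at most $\lambda^2$.

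Hardt and Moitra [4] detect outliers through linear dependence in a random sample, assuming general position. The counting fact in Lemma 5(a) is of the kind used in their discussion of isotropic position. The field is surveyed in [5].

### B. Randomized approaches for robust PCA

Li and Haupt [6] combined a JL embedding with column sampling and Outlier Pursuit, and later treated noisy and incomplete data [7]. Like [1], they rely on subspace embedding results and on the theory of [2]. Both [2] and [6] note that a direction carried by a single inlier cannot be identified, which is the reason for Assumption 2 below.

The bound in Lemma 5(b) is known and is usually deduced from the matrix Chernoff inequality [8]. We obtain it by the standard coupon-collector, or multiplicative drift, argument [9]. Bounds like Lemma 8 are usually obtained from nets [10]. We replace the net by one translation, although the volume comparison resembles the one that bounds the size of a net. The trace argument in Lemma 11 is that of Ahlswede and Winter [11].

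## III. Proposed Approach

This section recalls the algorithms of [1] and states the theorems. The lemmas appear in Sections IV and V, and the proofs are in the appendix.

**Data sketching.** Draw $m_1$ column indices independently and uniformly, and let $D_s$ hold the corresponding columns. Algorithm 1 keeps one copy of a repeated index, while Algorithm 2 keeps all copies. The sketch is $\Phi D_s$, where $\Phi$ is independent of the draws. In the Random Embedding Design (RED), $\Phi$ satisfies (1). In the Random Row-sampling Design (RRD), $\Phi$ selects $m_2$ rows uniformly without replacement.

**Algorithm 1** flags each column of the sketch that is outside the span of the other columns.

**Algorithm 2** solves (2) with $M=\Phi D_s$ and flags the positions of the non-zero columns of $Y$.

**Subspace learning.** Both algorithms choose, among the unflagged columns, a basis of their span $\hat{\mathcal U}$. They output the corresponding columns $T$ of $D_s$, and declare $D_i$ an outlier when $\Phi D_i\notin\hat{\mathcal U}$. An algorithm *succeeds* if $T$ is a basis of $\mathcal U$ and all $N_2$ columns are classified correctly.

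For RRD we assume, as in [1], that $L$ is fixed and that the entries of the outliers are i.i.d. zero-mean Gaussian, independent of the sampling. Throughout, $k$ is the number of draws that hit an outlier. It is binomial with parameters $m_1$ and $p=K/N_2$.

### A. Algorithm 1: the independent outlier model

**Assumption 1 (at level $q$).** Every set of at most $q$ outliers is independent modulo $\mathcal U$.

**Assumption 2.** Every inlier lies in the span of the other inliers.

By Lemma 5(a), Assumption 2 holds whenever $r\mu_v'<N_2'$, that is, whenever the incoherence bound is not vacuous.

**Requirement 1.**
- **(R1)** The sampled inliers span $\mathcal U$, and each lies in the span of the other sampled inliers.
- **(R2)** The sampled outliers are independent modulo $\mathcal U$.
- **(R3)** $\Phi$ is injective on the span of $\mathcal U$ and the sampled outliers.
- **(R4)** $\Phi$ is injective on $\mathcal U+\operatorname{span}(C_i)$ for each of the $K$ outliers $C_i$.

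*Insight.* Requirement 1 implies success. By (R3), the columns of the sketch satisfy the same linear relations as those of $D_s$. Hence no sampled inlier is flagged, by (R1), and every sampled outlier is flagged, by (R2). So $T$ is a basis of $\mathcal U$ and $\hat{\mathcal U}=\Phi\mathcal U$. By (R4), every column is then classified correctly.

Fix $c>1$ and take the parameters of [1]:
$$\begin{aligned}\alpha&=\max\Big\{20\mu_v'r\log\frac{4r}\delta,\ 3c^2\frac K{N_2'}\log\frac2\delta\Big\},&\beta&\ge2+\frac3\alpha\log\frac2\delta,\\ m_1&=\beta\alpha\frac{N_2}{N_2'},& q&=\alpha\Big(\frac{\beta K}{N_2'}+\frac1c\Big).\end{aligned}\tag{3}$$
Since $\beta$ has no upper bound, every sample size allowed in [1] has this form. Let $\rho$ be the probability that (R2) fails. Under Assumption 1 at level $q$, we have $\rho\le\mathbb P(k>q)$.

**Theorem 1 (Algorithm 1 with RED).** *Let $D$ follow Data Model 1 and Assumption 2, let (3) hold, and let*
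$$m_2\ge\frac1f\max\Big[(r+q)\log(42\sqrt2)+\log\frac2\delta,\ \ (r+1)\log(42\sqrt2)+\log K+\log\frac2\delta\Big].\tag{4}$$
*Then*
$$1-\rho-\delta\ \le\ \mathbb P(\text{Algorithm 1 succeeds})\ \le\ 1-\rho.\tag{5}$$
*The success probability is at least $1-2\delta$ in each of the following cases.*

*(i) Assumption 1 holds at level $q$, and $\alpha\ge c\,(2c\beta K/N_2+1)\log\frac1\delta$. This inequality is automatic when $c\le2$ and $\beta\le9/4$.*

*(ii) Assumption 1 holds at level $q+\sqrt{2q\log\frac1\delta}+\log\frac1\delta$, with no further condition on $c$ or $\beta$.*

**Theorem 2 (Algorithm 1 with RRD).** *Let $D$ follow Data Model 1 and Assumption 2, with Gaussian outliers. If (3) holds and*
$$m_2\ge\max\Big[r\eta_u^2\log\frac{3r}\delta,\ \ r+q+\sqrt{2q\log\tfrac2\delta}+\log\tfrac2\delta\Big],\tag{6}$$
*then Algorithm 1 succeeds with probability at least $1-\delta$.*

**Remark 1.** Theorem 1 of [1] asserts success with probability $1-5\delta$ under (3), (4) and Assumption 1 at level $q$. By (5), that conclusion is true when $\rho\le4\delta$ and false when $\rho>5\delta$. Section VI shows that the latter can occur.

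The smallest integer $m_1$ allowed by (3) has $\beta\le2+3/20+1/\alpha<9/4$. For that sample size and $c\le2$, case (i) gives the original conclusion for every proportion of outliers.

Condition (6) follows from the condition of [1, Theorem 2] when the unspecified constants there are $c_1=c_2=2$. The $\log K$ term of that theorem is unnecessary.

### B. Algorithm 2: the column-sparse outlier model

Assumptions 1 and 2 are not used here. We suppose instead that
$$\frac K{N_2}\le\frac1{80r\mu_v},\qquad m_1\ge10r\mu_v\log\frac{2r}\delta,\qquad\frac{2r\mu_v}{m_1}\le\lambda^2\le\frac{11r\mu_v}{m_1}.\tag{7}$$

**Theorem 3 (Algorithm 2 with RED).** *Let $D$ follow Data Model 1. If (7) holds and $m_2\ge\big[(r+1)\log4+\log K+\log\frac2\delta\big]/f$, then Algorithm 2 succeeds with probability at least $1-2\delta$.*

**Theorem 4 (Algorithm 2 with RRD).** *Let $D$ follow Data Model 1, with Gaussian outliers. If (7) holds and $m_2\ge\max\big[r\eta_u^2\log\frac{3r}\delta,\ r+1\big]$, then Algorithm 2 succeeds with probability at least $1-2\delta$.*

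**Remark 2.** These imply [1, Theorems 3 and 4], again with $c_1=c_2=2$. The sketch sizes there are at least as large as ours. The sparsity condition there is $K/N_2'\le N_2/(\kappa N_2')-1/g$, with $g>0$ and $\kappa=1+6r\mu_v(121/9)>80r\mu_v$, so it gives the first condition in (7).

The statements in [1] leave $\lambda$ unspecified. Besides the range in (7), our proof covers the value $3/(7\sqrt k)$ that [2] prescribes for a matrix with $k\ge1$ outliers.

## IV. Analysis of Algorithm 1

We treat the sampled inliers, then the sampled outliers, and finally the row compression.

### A. Random sampling from low rank matrices

The first lemma serves for both columns and rows.

**Lemma 5.** *Let $x_1,\dots,x_n\in\mathbb R^r$ satisfy $\sum_ix_ix_i^T=I$ and $\|x_i\|^2\le\ell$.*

*(a) For every subspace of codimension $d$, at least $d/\ell$ indices $i$ have $x_i$ outside it.*

*(b) The vectors given by $t$ uniform draws, with or without replacement, fail to span $\mathbb R^r$ with probability at most $re^{-t/(\ell n)}$.*

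### B. Random column sampling from the data matrix

An outlier has $v_i=0$, so Lemma 5 applies to all $N_2$ columns at once and the sampled inliers need not be counted. Half of the draws supply a basis, and the other half supply a substitute for each basis vector.

**Lemma 6.** *Under Assumption 2 and (3), (R1) fails with probability at most $\delta/8$.*

### C. Selected outlying columns

**Lemma 7.** *Under (3), for every $x>0$,*
$$\mathbb P(k>q)\le\exp\Big(-\frac{\alpha}{c(2c\beta p+1)}\Big),\qquad\mathbb P\big(k>q+\sqrt{2qx}+x\big)\le e^{-x}.$$

### D. Row compression

A map that annihilates one vector of a subspace must distort a definite fraction of a ball in that subspace. This gives the following bound for RED.

**Lemma 8.** *If $\Phi$ satisfies (1), it fails to be injective on a fixed $d$-dimensional subspace with probability at most $2\cdot4^de^{-m_2f}$.*

For RRD, Lemma 5 is applied to the rows of $U$.

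**Lemma 9.** *Consider RRD with Gaussian outliers and $m_2\ge r\eta_u^2\log(3r/\delta)$. With probability at least $1-\delta/3$, the map $\Phi$ is injective on $\mathcal U$ and the images of every set of at most $m_2-r$ outliers are independent modulo $\Phi\mathcal U$.*

## V. Analysis of Algorithm 2

The analysis consists of a deterministic statement about (2) and a check that the sketch meets its hypotheses.

**Lemma 10.** *Let $M=[A\ \ B]$, where $B$ has $k$ columns and none of them lies in $\operatorname{col}(A)$. Let $P$ be the orthogonal projector onto the row space of $A$. If*
$$\max_i\|Pe_i\|<\lambda\qquad\text{and}\qquad k\lambda^2<1,$$
*then every minimizer $(X,Y)$ of (2) has $\operatorname{col}(X)=\operatorname{col}(A)$, and $Y_i\ne0$ exactly at the positions of $B$.*

A suitable $\lambda$ exists whenever $k\max_i\|Pe_i\|^2<1$. The constant $1$ is optimal: if $A$ and $B$ consist of $k$ copies of $e_1$ and of $e_2$, the product equals $1$ and the problem is symmetric in $A$ and $B$.

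**Lemma 11.** *Assume the first two conditions in (7). Put $s=m_1/(r\mu_v)$ and $G=\sum_jv_{i_j}v_{i_j}^T$, where $i_1,\dots,i_{m_1}$ are the draws. With probability at least $1-\delta$,*
$$G\succ\frac{m_1}{2N_2}I\qquad\text{and}\qquad k<\frac s{11}.$$

## VI. Necessity of the Corrections

In each example all inliers equal one vector, so $r=\mu_v'=1$.

*Example 1 (Assumption 2 is needed).* Take $N_1$ large, one all-ones inlier and one Gaussian outlier. With a Gaussian embedding or with RRD, the two compressed columns are almost surely independent. Algorithm 1 then flags every sampled column and fails. The hypotheses of [1, Theorems 1 and 2] allow this matrix.

*Example 2 (large $c$, smallest $m_1$).* Let $\alpha=20\log(4/\delta)$. Take $N_2'=\lceil24\alpha\log(2/\delta)\rceil$ inliers equal to $e_1$, and the two outliers $e_2$ and $2e_2$. Use the smallest admissible $m_1$, so that $\beta\le9/4$ and $\alpha\beta K/N_2'<1/2$. Choose $c\in(\alpha,2\alpha)$ so that $q=1$.

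Then $3c^2(K/N_2')\log(2/\delta)\le\alpha$, so (3) and both assumptions hold. Condition (R2) fails if the first two draws are the two outliers. Hence $\rho\ge2/N_2^2$, which is of order $\log^{-4}(1/\delta)$ and exceeds $5\delta$ for all small $\delta$. By (5), the conclusion of [1, Theorem 1] fails.

*Example 3 (large $m_1$, $c=2$).* Take $K=N_2'$, so that $\alpha=20\log(4/\delta)$ and $q=(m_1+\alpha)/2$. Place the outliers in general position in a $\lceil q\rceil$-dimensional subspace orthogonal to $\mathcal U$. As $K\to\infty$, repeated draws become negligible and $\rho\to\mathbb P(k>\lceil q\rceil)$. This limit tends to $1/2$ as $m_1\to\infty$, by the central limit theorem.

The statement in [1] has "$m_1\ge$" where (3) has equality, so it also lets $m_1$ grow while $q$ and $m_2$ stay fixed. The limit above then tends to $1$. The same reading defeats [1, Theorem 2], because no Gaussian outlier is flagged once more than $m_2$ of them are sampled.

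Examples 2 and 3 trace back to [1, Lemma 7]. The Chernoff exponent in its proof contains a factor $1/\beta$ that the hypothesis does not compensate. That form of the Chernoff bound also requires the deviation to be at most the mean.

## VII. Appendix

**Proof of Lemma 5.**
(a) Let $\Pi$ project onto the orthogonal complement of the subspace. Then $d=\operatorname{tr}\Pi=\sum_i\|\Pi x_i\|^2$. Each term is at most $\ell$, and it vanishes when $x_i$ is in the subspace.

(b) Let $d_j$ be the codimension of the span of the first $j$ draws. At least $d_j/\ell$ indices have $x_i$ outside this span, and none of them has been drawn yet. Under either sampling scheme, the next draw therefore lowers the codimension by one with conditional probability at least $d_j/(\ell n)$. Thus $\mathbb Ed_{j+1}\le(1-\frac1{\ell n})\mathbb Ed_j$, and
$$\mathbb P(d_t\ge1)\le\mathbb Ed_t\le re^{-t/(\ell n)}.\qquad\blacksquare$$

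**Proof of Lemma 6.**
Put $\ell=r\mu_v'/N_2'$ and $t=\lfloor m_1/2\rfloor\ge m_1/3$. By Lemma 5(b), the first $t$ draws contain a basis $\{v_b:b\in J\}$ of $\mathbb R^r$, except with probability $re^{-t/(\ell N_2)}$. Condition on these draws and fix $J$. Every sampled inlier with index outside $J$ lies in the span of those indexed by $J$.

For $b\in J$, let $\mathcal H_b$ be the hyperplane spanned by the rest of the basis, and let $n_b$ count the indices $i$ with $v_i\notin\mathcal H_b$. Lemma 5(a) gives $n_b\ge1/\ell$, and Assumption 2 gives $n_b\ge2$. So $n_b-1\ge1/(2\ell)$ of these indices differ from $b$. The next $t$ draws miss all of them with probability at most $e^{-t/(2\ell N_2)}$. If one such index $i$ is drawn, then $v_b\in\mathcal H_b+\operatorname{span}(v_i)$, as (R1) requires.

By (3), $t/(2\ell N_2)\ge\beta\alpha/(6r\mu_v')\ge2\log(4r/\delta)$. The total failure probability is therefore at most
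$$2re^{-t/(2\ell N_2)}\le2r\Big(\frac\delta{4r}\Big)^2\le\frac\delta8.\qquad\blacksquare$$

**Proof of Lemma 7.**
For a binomial variable with variance $\sigma^2$, Bernstein's inequality [12, Ch. 2] gives
$$\mathbb P(k\ge\mathbb Ek+t)\le\exp\Big(-\frac{t^2}{2\sigma^2+t}\Big),\qquad t>0.$$
Here $\mathbb Ek=q-\alpha/c$ and $\sigma^2=\alpha\beta p\le q$. Take $t=\alpha/c$ for the first bound. For the second, take $t=\sqrt{2qx}+x$, which satisfies $t^2\ge x(2q+t)$. $\blacksquare$

**Proof of Lemma 8.**
Let $\mathcal B$ be the unit ball of the subspace. Call $x$ *distorted* if $\big|\|\Phi x\|^2-\|x\|^2\big|\ge\|x\|^2/2$.

Suppose that $\Phi u=0$ for a unit vector $u$ of the subspace. For $x\in\mathcal B$, the points $x$ and $x+3u$ have the same image, while $\|x\|^2\le1$ and $\|x+3u\|^2\ge4$. If $\|\Phi x\|^2\ge3/2$, then $x$ is distorted, and otherwise $x+3u$ is. The balls $\mathcal B$ and $\mathcal B+3u$ are disjoint subsets of $4\mathcal B$. Hence the distorted points of $4\mathcal B$ have volume at least $\operatorname{vol}(\mathcal B)$.

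By (1) and Fubini's theorem, the expected volume of the distorted points of $4\mathcal B$ is at most $2e^{-m_2f}4^d\operatorname{vol}(\mathcal B)$. Markov's inequality completes the proof. $\blacksquare$

**Proof of Lemma 9.**
The rows of $U$ satisfy the hypotheses of Lemma 5 with $n=N_1$ and $\ell=r\eta_u^2/N_1$. So $\Phi U$ has rank $r$, except with probability $re^{-m_2/(r\eta_u^2)}\le\delta/3$.

Given $\Phi$, the images of the outliers are independent random vectors with densities on $\mathbb R^{m_2}$. Each therefore almost surely avoids the proper subspace spanned by $\Phi\mathcal U$ and any fewer than $m_2-r$ of the others. There are finitely many such conditions. $\blacksquare$

**Proof of Lemma 10.**
Let $(X,Y)$ be a minimizer, with compact SVD $X=\hat U\hat\Sigma\hat V^T$. By the sum rule [13, Theorem 23.8], some $Z$ is a subgradient both of $\|\cdot\|_*$ at $X$ and of $\lambda\|\cdot\|_{1,2}$ at $Y$. The standard descriptions of these subgradients (see [14] for the nuclear norm) give
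$$\|Z\|\le1,\qquad\hat U^TZ=\hat V^T,\qquad\|Z_i\|\le\lambda,\qquad\langle Z_i,Y_i\rangle=\lambda\|Y_i\|.$$
In particular, $X=FZ$ with $F=\hat U\hat\Sigma\hat U^T\succeq0$, and $\|\hat V^Te_i\|\le\lambda$ for all $i$. We use $A$ and $B$ also to label the two blocks of columns.

*No inlier is flagged.* Put $Q=I-P$. Since $AQ=0$, we have $Y_AQ=-X_AQ=-FZ_AQ$. Hence
$$\langle Z_AQ,Y_A\rangle=\langle Z_AQ,Y_AQ\rangle=-\langle Z_AQ,FZ_AQ\rangle\le0.$$
It follows that
$$\lambda\sum_{i\in A}\|Y_i\|=\langle Z_A,Y_A\rangle\le\langle Z_AP,Y_A\rangle\le\sum_{i\in A}\|Pe_i\|\,\|Y_i\|.$$
As $\|Pe_i\|<\lambda$, this forces $Y_A=0$. Thus $X_A=A$ and $\operatorname{col}(A)\subseteq\operatorname{col}(X)$.

*Every outlier is flagged.* If this inclusion were strict, some non-zero $y\in\operatorname{col}(X)$ would be orthogonal to $\operatorname{col}(A)$. Then $w=X^Ty/\|X^Ty\|$ would be a unit vector in $\operatorname{col}(\hat V)$ supported on the block $B$. This is impossible, since it gives
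$$1=\sum_{i\in B}w_i^2\le\sum_{i\in B}\|\hat V^Te_i\|^2\le k\lambda^2<1.$$
So $\operatorname{col}(X)=\operatorname{col}(A)$. No column of $B$ lies in this space, so every column of $Y_B=B-X_B$ is non-zero. $\blacksquare$

**Proof of Lemma 11.**
Put $\ell=r\mu_v/N_2$, $W_j=v_{i_j}v_{i_j}^T/\ell$ and $a=1-1/e$. Since $0\preceq W_j\preceq I$, convexity gives $e^{-W_j}\preceq I-aW_j$. Hence $\mathbb Ee^{-W_j}\preceq(1-as/m_1)I$.

The Golden–Thompson inequality [15, Sec. IX.3] states that $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ for symmetric $S,S'$. Applying it to one independent summand at a time yields $\mathbb E\operatorname{tr}e^{-G/\ell}\le re^{-as}$. If $G$ has an eigenvalue at most $m_1/(2N_2)=\ell s/2$, this trace is at least $e^{-s/2}$. By Markov's inequality, that event has probability at most $re^{-(a-1/2)s}\le re^{-s/10}\le\delta/2$.

Next, $\mathbb Ek\le s/80$, so $\mathbb Ee^{2k}\le e^{(e^2-1)s/80}$. Since $2/11-(e^2-1)/80>1/10$, Markov's inequality gives $\mathbb P(k\ge s/11)\le e^{-s/10}\le\delta/2$. $\blacksquare$

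**Proof of Theorem 1.**
Condition (R1) fails with probability at most $\delta/8$ by Lemma 6, and (R2) fails with probability $\rho$.

Given the draws, the subspace in (R3) is fixed and has dimension at most $r+k$. Moreover,
$$\mathbb E4^k=(1+3p)^{m_1}\le e^{3q}\le(42\sqrt2)^q.$$
Since $4/(42\sqrt2)<1/14$, Lemma 8 and (4) give
$$\mathbb P(\text{(R3) fails})\le2e^{-m_2f}4^r\,\mathbb E4^k\le\frac\delta{14},\qquad\mathbb P(\text{(R4) fails})\le2Ke^{-m_2f}4^{r+1}\le\frac\delta{14}.$$
Adding the four failure probabilities proves the lower bound in (5).

For the upper bound, suppose the algorithm succeeds. Then $T$ consists of sampled inliers that span $\mathcal U$. If (R2) failed, some sampled outlier would lie in the span of the other sampled columns. This would remain true after applying $\Phi$, so that outlier would be unflagged and hence misclassified. Thus success implies (R2).

Finally, $\rho\le\delta$ follows from the first bound of Lemma 7 in case (i), and from the second with $x=\log(1/\delta)$ in case (ii). If $c\le2$ and $\beta\le9/4$, then $c(2c\beta p+1)\le20$, while $\alpha\ge20\log(1/\delta)$. $\blacksquare$

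**Proof of Theorem 2.**
By Lemma 7 and (6), $k\le m_2-r$ except with probability $\delta/2$. Also $m_2-r\ge1$. These two inequalities and the event of Lemma 9 give (R2), (R3) and (R4). With Lemma 6, Requirement 1 fails with probability at most $\delta/2+\delta/3+\delta/8<\delta$. $\blacksquare$

**Proof of Theorems 3 and 4.**
Condition (R4) fails with probability at most $\delta$. For RED this follows from Lemma 8 and a union bound over the $K$ outliers, and for RRD it follows from Lemma 9. So (R4) and the event of Lemma 11 hold together with probability at least $1-2\delta$. Assume that they do.

Let the columns of $R$ be the vectors $v_{i_j}$ of the sampled inliers, so that $RR^T=G\succ0$. The inlier block of the sketch is $A=\Phi U\Sigma R$. By (R4), $\Phi U\Sigma$ has full column rank, and no sketched outlier lies in $\operatorname{col}(A)=\Phi\mathcal U$. The projector onto the row space of $A$ is $P=R^TG^{-1}R$. Therefore
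$$\|Pe_j\|^2=R_j^TG^{-1}R_j<\frac{2N_2}{m_1}\cdot\frac{r\mu_v}{N_2}=\frac2s.$$
As $k<s/11$, Lemma 10 applies whenever $2/s\le\lambda^2\le11/s$, which is the range in (7). It also applies to $\lambda^2=9/(49k)$ when $k\ge1$, because this exceeds $99/(49s)>2/s$.

Thus exactly the sampled outliers are flagged. It follows that $T$ is a basis of $\mathcal U$ and $\hat{\mathcal U}=\Phi\mathcal U$. By (R4), all columns are classified correctly. $\blacksquare$
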